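# A Short Proof that Weakly-Regularized Continual Classification Tracks Sequential Max-Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Evron et al. (2023) that weakly-regularized continual linear classification reduces to Sequential Max-Margin projections. The proof examines a single iteration along a single direction. It uses no dual variables, no genericity argument, and no variational convergence theory. It also gives a stronger result. For every finite collection of separable tasks, in any ordering, the residual after $k$ iterations is $O(\ln k+\ln\ln\frac1\lambda)$, compared with the original $O(k\ln\ln\frac1\lambda)$ for almost all datasets. A two-task example shows that this order is optimal.

## 1. Introduction

A continual learner receives tasks one after another, and fitting a new task may undo what it learned from earlier ones (McCloskey & Cohen, 1989). A common safeguard is to penalize the distance from the previous weights (Kirkpatrick et al., 2017).

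Evron et al. (2023) identified the effect of this penalty on linear classifiers trained with the exponential loss on separable data. As its strength $\lambda$ vanishes, the rescaled learner projects its weights onto the set of vectors that classify the current task with margin one. Their analysis of forgetting rests on this theorem.

Their proof constructs an approximate minimizer for each task from the logarithms of the projection's dual variables. These variables must be positive on all support vectors, which is established for almost all datasets by a separate algebraic argument. Schliserman et al. (2026) later proved a directional limit for homogeneous models through Γ-convergence, but their theorem gives no rate.

We show that the quantitative theorem follows directly from the optimality of the two updates being compared.

**Our Contributions**

- We prove the theorem, including its rate, in under a page (Appendix B).
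- The proof covers all separable datasets and all task orderings, with or without repetitions.
- The residual grows logarithmically in the number of iterations. The directions therefore agree for $\lambda^{-o(1)}$ iterations, and this range is optimal.
- The same steps handle scheduled and weighted regularization.

## 2. Setting

There are $T$ binary classification tasks, given by finite nonempty datasets $S_1,\dots,S_T$ in $\mathbb R^D$. We absorb each label into its sample, writing $x$ for $yx$. An *ordering* is any map $\tau:\mathbb N^+\to[T]$, and task $\tau(t)$ is learned at iteration $t$.

**Notation.** Norms are Euclidean, $[n]\triangleq\{1,\dots,n\}$, and $R$ is the largest norm of a sample. We abbreviate
$$L\triangleq\ln(1/\lambda).$$

**Assumption 2.1 (Separability).** For every $m\in[T]$, the feasible set
$$\mathcal W_m\triangleq\{w\in\mathbb R^D \mid x^\top w\ge1\ \ \forall x\in S_m\}$$
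is nonempty.

The feasible sets need not have a common point. We denote the Euclidean projection onto $\mathcal W_m$ by $P_m$. Like every projection onto a closed convex set, it is non-expansive: $\|P_m(a)-P_m(b)\|\le\|a-b\|$.

## 3. Algorithmic Bias of Weak Regularization

We compare the two schemes of Evron et al. (2023), run on the same ordering.

> **Scheme 1 (Regularized Continual Learning).** Set $w_0^{(\lambda)}=0$ and
> $$w_t^{(\lambda)}=\operatorname*{argmin}_{w\in\mathbb R^D}\ \sum_{x\in S_{\tau(t)}}e^{-x^\top w}+\frac\lambda2\big\|w-w_{t-1}^{(\lambda)}\big\|^2. \tag{1}$$

> **Scheme 2 (Sequential Max-Margin).** Set $w_0=0$ and
> $$w_t=P_{\tau(t)}(w_{t-1}). \tag{2}$$

**Theorem 3.1 (Weak regularization tracks Sequential Max-Margin).** *Under Assumption 2.1 there is a constant $C$, depending only on $S_1,\dots,S_T$, such that for every ordering, every $k\ge1$, and every $0<\lambda\le e^{-2}$,*
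$$\Big\|w_k^{(\lambda)}-\ln\big(\tfrac1\lambda\big)\,w_k\Big\|\le C\Big(\ln k+\ln\ln\tfrac1\lambda\Big). \tag{3}$$
*Consequently, whenever $k=k(\lambda)$ satisfies $\ln k=o(\ln\frac1\lambda)$,*
$$\lim_{\lambda\to0}\left\|\frac{w_k^{(\lambda)}}{\|w_k^{(\lambda)}\|}-\frac{w_k}{\|w_k\|}\right\|=0.$$

The complete proof is in Appendix B.

Theorem 3.1 of Evron et al. (2023) asserts, for almost all separable datasets, a residual of $O(k\ln L)$ and agreement of directions for $k=o(L/\ln L)$. Both assertions follow from the theorem above. Indeed, $L\ge2$ gives $kL\le L^k$, so $\ln k+\ln L\le k\ln L$, and $k=o(L/\ln L)$ implies $\ln k=o(L)$.

**Remark 3.2 (Differences from earlier proofs).** The original proof predicts the residual, which requires precise information about the support vectors. We only rule out a large residual. A large residual has a limiting direction $v$, and for each sample $x$ the sign of $x^\top v$ is all that we need. Samples orthogonal to $v$ drop out of the calculation, so degenerate configurations need no separate treatment. Appendix A compares the approaches.

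## 4. Recurring Tasks

With a finite collection of tasks, a long run must repeat some of them. An immediate repetition has no effect on Scheme 2, but it keeps moving Scheme 1. This drift shows that Theorem 3.1 is tight.

**Proposition 4.1 (Tightness).** *Let $S_1=\{e_1\}$ and $S_2=\{e_2\}$ in $\mathbb R^2$, and let $L\ge2$. Learn the first task $n\ge1$ times and then the second task once, so that $k=n+1$.*

1. *As $kL\to\infty$, we have $\|w_k^{(\lambda)}-Lw_k\|\ge(\frac13-o(1))\ln(kL)$.*
2. *If $n=\lceil\lambda^{-c}\rceil$ for a fixed $c>0$, the directions of $w_k^{(\lambda)}$ and $w_k$ stay bounded apart as $\lambda\to0$.*

See Appendix C for the calculation.

**Remark 4.2 (Order of limits).** Evron et al. (2023) study long runs by sending $\lambda\to0$ first and $k\to\infty$ afterwards. By Theorem 3.1, the two limits may be taken together as long as $k=\lambda^{-o(1)}$. By Proposition 4.1, this can fail when $k$ is any fixed positive power of $1/\lambda$.

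## 5. Extensions

Evron et al. (2023, Section 5) also consider varying strengths and weighted norms. Our argument gives their directional limits for all separable datasets.

Fix $k$, an ordering, and positive-definite matrices $B_1,\dots,B_k$, which may depend on the data but not on $\lambda$. Write $\|z\|_B^2\triangleq z^\top Bz$. Let the strengths $\lambda_t=\lambda_t(\lambda)>0$ tend to zero with $\lambda$. For $t\ge2$, assume that
$$c_t\triangleq\lim_{\lambda\to0}\frac{\ln\lambda_{t-1}}{\ln\lambda_t}$$
exists and is finite, and set $c_1=0$.

**Theorem 5.1 (Scheduling and weighting).** *Replace the penalty in Eq. (1) by $\frac{\lambda_t}2\|w-w^{(\lambda)}_{t-1}\|^2_{B_t}$, and replace Eq. (2) by*
$$w_t=\operatorname*{argmin}_{w\in\mathcal W_{\tau(t)}}\|w-c_tw_{t-1}\|^2_{B_t}.$$
*Under Assumption 2.1, $w_t^{(\lambda)}/\ln(1/\lambda_t)\to w_t$ as $\lambda\to0$ for every $t\in[k]$. In particular, $w_t^{(\lambda)}$ converges in direction to $w_t$.*

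The proof is in Appendix D.

## 6. Related Work

The closest work is Evron et al. (2023), to whom the schemes, the scaling by $\ln\frac1\lambda$, and the original theorem are due. Their residual analysis adapts that of Soudry et al. (2018) for gradient descent. They note in their Appendix B.3 that their genericity argument covers recurring tasks only in special cases. Theorem 3.1 removes this restriction.

Schliserman et al. (2026) treat homogeneous models with the logistic loss. They prove subsequential convergence in direction at each fixed iteration, already without a genericity assumption. Their models are far more general than ours, but their theorem includes neither a residual rate nor a growing horizon. Jung et al. (2025) study a different algorithm, sequential gradient descent, which converges in direction to the offline max-margin solution.

Our individual devices are standard. Testing a regularized objective at a rescaled max-margin solution is familiar from the single-task setting (Rosset et al., 2004; Wei et al., 2019). Passing to the limiting direction of an unbounded sequence is the basic tool of recession analysis (Auslender & Teboulle, 2003). Subtracting a small multiple of time before maximizing is borrowed from proofs of maximum principles. A single step of Scheme 1 is an exponential penalty method; for linear programs, see Cominetti & San Martín (1994) and Weed (2018).

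The idea that errors from finitely many update directions need not accumulate comes from the perceptron cycling theorem (Block & Levin, 1970; Amaldi & Hauser, 2005; Harks, 2026). Related boundedness results hold for successive projections (Meshulam, 1996; Bauschke & Tung, 2025). We invoke none of these results.

## 7. Discussion and Future Work

The proof depends on two features of the problem: there are finitely many samples, and the loss is exponential in the margin. Its use of compactness leaves the constant $C$ unspecified. It would be useful to determine the best dependence of $C$ on the data, and to learn which conditions can replace finiteness for an endless stream of distinct tasks. Another question is whether similar rates hold for nonlinear homogeneous models.

## A. Comparison: Earlier Proofs vs. This Proof

| | Evron et al. (2023) | Schliserman et al. (2026) | This paper |
|---|---|---|---|
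| Model, loss | Linear, exponential | Homogeneous, logistic | Linear, exponential |
| Separable datasets | Almost all | All | All |
| Residual | $O(k\ln L)$ | No rate | $O(\ln k+\ln L)$ |
| Directions agree for | $k=o(L/\ln L)$ | Fixed $k$, along subsequences | $k=e^{o(L)}$ |
| Ingredients | KKT multipliers, polynomial genericity lemma, approximate minimizer, strong convexity estimate, induction over tasks | Γ-limit, equicoercivity, fundamental theorem of Γ-convergence, induction over tasks | Compactness of the unit sphere, optimality of the two updates at one iteration |

## B. Proof for the Algorithmic Bias (Section 3)

**Recall Theorem 3.1.** *There is a constant $C$ such that $\|w_k^{(\lambda)}-Lw_k\|\le C\ln(kL)$ for all orderings, all $k\ge1$, and all $L\ge2$. The directions agree in the limit when $\ln k=o(L)$.*

**Idea.** If the residual becomes too large, then at some iteration it points almost along a fixed direction $v$ and is still advancing along $v$. We show that neither update can supply this advance.

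**Proof.** Write $u_t\triangleq w_t^{(\lambda)}$ and $r_t\triangleq u_t-Lw_t$, so that $r_0=0$. Non-expansiveness gives $\|w_t-P_{\tau(t)}(0)\|\le\|w_{t-1}\|$. Hence $\|w_t\|\le t\rho$, where $\rho\triangleq\max_m\|P_m(0)\|$. Since $w_t$ is feasible for its task, every $x\in S_{\tau(t)}$ satisfies
$$\tfrac1\lambda e^{-x^\top u_t}=e^{-L(x^\top w_t-1)}\,e^{-x^\top r_t}\le e^{-x^\top r_t},\qquad\text{with equality if }x^\top w_t=1. \tag{4}$$

Suppose that no constant $C$ works. Then there is a sequence of runs $(\tau,k,\lambda)$ along which
$$M\triangleq\max_{0\le t\le k}\|r_t\|\qquad\text{satisfies}\qquad \frac{M}{\ln(kL)}\to\infty.$$
All limits below are taken along this sequence. Since $k\ge1$ and $L\ge2$, we have $M\to\infty$, and both $k$ and $L$ are $e^{o(M)}$.

**Step 1: Choose a direction and an iteration.** In each run, pick a residual of norm $M$ and divide it by $M$. Along a subsequence, these unit vectors converge to a unit vector $v$. In each run, let
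$$s\in\{0,\dots,k\}\quad\text{maximize}\quad v^\top r_s-s/k.$$
Comparison with the residual we picked gives $v^\top r_s\ge M-o(M)$. Since $\|r_s\|\le M$, it follows that $r_s/M\to v$. In particular, $s\ge1$ eventually, and comparison with $s-1$ gives
$$v^\top(r_s-r_{s-1})\ge 1/k. \tag{5}$$
Pass to a further subsequence on which $\tau(s)$ is a fixed task, with dataset $S$. For each of the finitely many $x\in S$,
$$e^{-x^\top r_s}=e^{-M(x^\top v+o(1))}. \tag{6}$$

**Step 2: The regularized update barely advances along $v$.** Setting the gradient in Eq. (1) to zero gives $u_s-u_{s-1}=\sum_{x\in S}\frac1\lambda e^{-x^\top u_s}x$. Take the inner product with $v$, discard the nonpositive terms, and apply Eq. (4):
$$v^\top(u_s-u_{s-1})\le\sum_{x\in S:\ x^\top v>0}e^{-x^\top r_s}\,x^\top v=o(1/k). \tag{7}$$
The last equality holds because each term is exponentially small in $M$ by Eq. (6), while $k=e^{o(M)}$.

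**Step 3: The projection does not retreat along $v$.** The objective in Eq. (1) is no larger at $u_s$ than at $Lw_s$, where each loss term is at most $\lambda$. So every $x\in S$ with $x^\top w_s=1$ satisfies, by Eq. (4),
$$e^{-x^\top r_s}=\tfrac1\lambda e^{-x^\top u_s}\le|S|+\tfrac12\|Lw_s-u_{s-1}\|^2\le|S|+\tfrac12(2k\rho L+M)^2=e^{o(M)}.$$
By Eq. (6), this eventually fails for every $x\in S$ with $x^\top v<0$. From then on, every constraint that is tight at $w_s$ has $x^\top v\ge0$. In each such run, $w_s+\varepsilon v$ is therefore feasible for all small $\varepsilon>0$. Since $w_s$ is the feasible point nearest to $w_{s-1}$,
$$v^\top(w_s-w_{s-1})\ge0. \tag{8}$$

**Conclusion.** Eqs. (5), (7), and (8) give
$$\frac1k\le v^\top(r_s-r_{s-1})=v^\top(u_s-u_{s-1})-L\,v^\top(w_s-w_{s-1})\le o\Big(\frac1k\Big),$$
a contradiction. This proves Eq. (3).

Finally, feasibility gives $\|w_k\|\ge1/R$, so
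$$\left\|\frac{u_k}{L\|w_k\|}-\frac{w_k}{\|w_k\|}\right\|\le\frac{RC\ln(kL)}{L}.$$
The right side tends to zero when $\lambda\to0$ and $\ln k=o(L)$. The first vector on the left then has norm tending to one, and normalizing it gives the directional limit. ∎

## C. Proof for Recurring Tasks (Section 4)

**Proof of Proposition 4.1.** Scheme 2 ends at $w_k=(1,1)$. In Scheme 1, each update changes only the coordinate of the current sample. For $t\le n$, write $w_t^{(\lambda)}=(L+a_t)e_1$. Stationarity gives
$$a_0=-L,\qquad a_t-a_{t-1}=e^{-a_t}.$$
The last update repeats the first one in the second coordinate, so $r_k=(a_n,a_1)$.

Since $L\ge2$, the equation $e^{-a_1}=L+a_1$ forces $a_1<0$. It then gives $a_1\ge-\ln L$, and hence $e^{-a_1}\ge L-\ln L\ge L/2$. Thus
$$\ln(L/2)\le-a_1\le\ln L.$$

The sequence $(a_t)$ is increasing, so $L+a_n=\sum_{t=1}^ne^{-a_t}\ge ne^{-a_n}$. If $a_n\le\ln n$, this yields
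$$a_n\ge\ln n-\ln(L+\ln n),$$
and otherwise the same inequality is immediate.

For the first claim, use $L+\ln n\le L(1+\ln n)$ to obtain
$$3\|r_k\|\ge a_n-2a_1\ge\ln(nL)-\ln(4+4\ln n)=(1-o(1))\ln(kL).$$

For the second claim, $\ln n=cL+o(1)$. The ratio $(L+a_n)/(L+a_1)$ of the coordinates of $w_k^{(\lambda)}$ is therefore at least $1+c-o(1)$, whereas the ratio for $w_k$ is $1$. ∎

## D. Proof for the Extensions (Section 5)

**Proof of Theorem 5.1.** We use induction on $t$. Write $u_t=w_t^{(\lambda)}$, $L=\ln(1/\lambda_t)$, and $a=c_tw_{t-1}$. The induction hypothesis, or the initialization when $t=1$, gives $\|u_{t-1}-La\|=o(L)$. The change of variables $w\mapsto B_t^{1/2}w$, $x\mapsto B_t^{-1/2}x$ preserves all margins, so we may assume that $B_t=I$.

Let $r=u_t-Lw_t$ and $M=\|r\|$. If $M$ is not $o(L)$, choose a sequence $\lambda\to0$ along which $L=O(M)$ and $r/M$ converges to a unit vector $v$. Then $M\to\infty$, and Eqs. (4) and (6) hold for $r$, with $\lambda_t$ in place of $\lambda$.

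Step 2 of Appendix B now gives $v^\top(u_t-u_{t-1})\le o(1)$. Since $\|Lw_t-u_{t-1}\|=O(M)$ and $w_t$ is the projection of $a$, Step 3 gives $v^\top(w_t-a)\ge0$. Therefore
$$v^\top r=v^\top(u_t-u_{t-1})-L\,v^\top(w_t-a)+v^\top(u_{t-1}-La)\le o(M),$$
which contradicts $v^\top r/M\to1$. Hence $u_t/L\to w_t$. Feasibility gives $w_t\ne0$, so the directions converge as well. ∎
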